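# Keeping Goods in Reserve: Ex-ante Group WEF1 with Logarithmic Individual Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarlett, Teh and Zick asked whether indivisible goods can be divided so that neither individuals nor predefined groups have much envy. For general additive valuations, they obtained individual envy-freeness up to one good ($i$-EF1) together with a $\frac13$-approximation of ex-ante group weighted envy-freeness up to one good (ex-ante $g$-WEF1). We remove the multiplicative loss by allowing more goods to be disregarded at one of the two levels. For additive valuations and any number of groups, we prove the following.

(i) For arbitrary group sizes, a deterministic polynomial-time algorithm achieves ex-ante $g$-WEF1 exactly. Individual envy towards a member of a group of size $w$ disappears after removing $4\lceil\log_2 w\rceil+17$ goods.

(ii) For $n$ agents in groups of a common size $w$, an expected polynomial-time algorithm achieves $i$-EF1 exactly. Envy towards a group disappears after removing $O(\sqrt{w\log n})$ goods from the whole group.

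The first result has an analogue for chores. We leave open whether one good can suffice at both levels at once.

## 1 Introduction

People who receive public housing, course seats or food donations often belong to groups whose treatment matters in its own right. Comparing individuals does not protect these groups: if every member of one group is a single good behind, the group as a whole is far behind. Comparing group averages does not protect individuals either.

Scarlett, Teh and Zick [12] proposed requiring both kinds of fairness. In their model, a group's utility is the sum of its members' utilities. It evaluates another group's goods by imagining each of them given to one of its own members, chosen uniformly at random. When the members of each group agree on values, envy at both levels can be limited to one good. When they disagree, the Iterative Weighted Round Robin (IWRR) algorithm of [12] guarantees a group one third of its benchmark. This raises the following question.

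> *Must a group whose members disagree give up a constant fraction of its guarantee so that individuals can be treated fairly?*

The difficulty is one of timing. If a group picks the good that is best on average, some members may never get anything they want. If a member picks for herself, the group is committed, and it may find out later that somebody else should have gone first.

### 1.1 Our Contributions

We give two ways of avoiding the multiplicative loss. Both allocate all goods and allow arbitrary additive valuations. For groups of a common size $w\ge2$, the guarantees are as follows.

| | Goods removed from an individual | Goods removed from a group | Group factor |
|---|---|---|---|
| IWRR [12] | $1$ | $1$ | $1/3$ |
| IWRR, additive form (Example 2.2) | $1$ | $\Theta(w)$ | $1$ |
| Theorem 3.2 | $O(\log w)$ | $1$ | $1$ |
| Theorem 3.6 | $1$ | $O(\sqrt{w\log n})$ | $1$ |

Our main result, in Section 3.1, holds for groups of any sizes. Its bounds do not depend on the number of groups or goods. The key step is that **a group can imitate a single agent who has the group's average valuation**, while every member regularly takes a good that she likes at least as much as any good still in the common pool. The group achieves this by keeping two goods in reserve at each node of a binary tree. It needs no information about the other groups.

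Section 3.2 keeps $i$-EF1 and relaxes the group guarantee. Appendix C extends the reserve method to chores and to nested subgroups.

Neither theorem gives $i$-EF1 and ex-ante $g$-WEF1 simultaneously, and we do not show that either relaxation is necessary.

### 1.2 Related Work

EF1 goes back to Lipton et al. [9] and Budish [4]. Chakraborty et al. [5] introduced WEF1 and the weighted picking sequence that both [12] and our first algorithm use between groups. Conitzer et al. [6] and Aziz and Rey [1] study fairness for all coalitions, allowing one good to be disregarded per member. When group members consume a bundle jointly, a different model, the number of removed goods can grow like $\sqrt n$ even for two groups [11].

Three recent papers are close to our setting.

- Lucet et al. [10] extend the model of [12] to hierarchies, where the ex-ante notion is called *agnostic*. They show that it can be unattainable with three levels, and that weighted round robin then gives no constant approximation.
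- Deligkas et al. [7] let groups evaluate bundles by optimal reassignment. They obtain EF1 among groups and among all agents for restricted preferences, such as a common ranking within each group.
- Wang et al. [13] combine EF1 with group equitability as judged by a central allocator.

To our knowledge, the factor $\frac13$ is the best published guarantee for general additive valuations in the model of [12].

Our second algorithm combines known ingredients: deferred acceptance with substitutable choices [8], reoffering goods that a group's best matching does not use [2], and random assignment to control envy online [3]. For chores we use the reversed picking sequence of Wu et al. [14].

## 2 Preliminaries

There are $n$ agents, partitioned into groups $T_1,\dots,T_\ell$ of sizes $w_k=|T_k|$, and a set $G$ of $m$ goods. Agent $i$ has a nonnegative additive valuation $v_i$. An allocation is a partition $(A_1,\dots,A_n)$ of $G$. We write

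$$B_k=\bigcup_{i\in T_k}A_i,\qquad U_k=\sum_{i\in T_k}v_i(A_i),\qquad \bar v_k=\frac1{w_k}\sum_{i\in T_k}v_i .$$

**Definition 2.1.** Agent $i$ is *envy-free towards $j$ up to $c$ goods* if $v_i(A_i)\ge v_i(A_j\setminus X)$ for some $X\subseteq A_j$ with $|X|\le c$. Group $T_k$ is *envy-free towards $T_{k'}$ up to $c$ goods* if

$$\frac{U_k}{w_k}\ge\frac{\bar v_k(B_{k'}\setminus X)}{w_{k'}}$$

for some $X\subseteq B_{k'}$ with $|X|\le c$. Requiring these conditions for all pairs with $c=1$ gives *$i$-EF1* and *ex-ante $g$-WEF1*, respectively.

As in [12], "ex-ante" refers only to the valuation $\bar v_k$. All our guarantees concern a single integral allocation and the utilities actually received.

**Example 2.2.** Take two groups of even size $w$, with $w$ goods of type $y$ and $w$ of type $z$. Half of $T_1$ values these types at $(3,2)$ and the other half at $(2,0)$. Everyone in $T_2$ values them at $(1,0)$.

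In IWRR the groups alternate, and among a group's least-served members, the one with the most valuable available good picks. Thus the first half of $T_1$ receives goods of type $y$ and the second half receives goods of type $z$. We get $U_1=3w/2$ and $\bar v_1(B_2)=7w/4$, so at least $w/10$ goods must be removed from $B_2$. Conversely, removing a group's $w$ first-round goods always suffices under round robin.

Had $T_1$ held its early goods back and given them to its second half, it would have obtained $2w$.

We will compare bundles one threshold at a time. Let $\#_\theta(S;v)=|\{g\in S:v(g)\ge\theta\}|$. If $X$ consists of the $c$ most valuable goods of $S$ under $v$, or all of $S$ when $|S|<c$, then

$$v(S\setminus X)=\int_0^\infty\bigl(\#_\theta(S;v)-c\bigr)^+\,d\theta. \tag{1}$$

## 3 Individual and Group Fairness without Multiplicative Loss

### 3.1 Exact Ex-ante $g$-WEF1

We first build a tree for each group. Number its members $1,\dots,w$ and represent member $i$ by the interval $I_i=[(i-1)/w,\,i/w)$. Let $h=\lceil\log_2w\rceil$. The root is $[0,1)$, and every node of depth less than $h$ has its two halves as children.

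The *members* of a node $x$ are the agents whose intervals meet $x$. Put

$$\alpha_{ix}=\frac{|I_i\cap x|}{|x|},\qquad v_x=\sum_i\alpha_{ix}v_i .$$

The root has the group's average valuation, and each inner node has the average of its children's valuations. A leaf has length at most $1/w$, so it has one or two members. We call it *private* or *shared* accordingly.

Every inner node and shared leaf $x$ has a *reserve* $Y_x$, initially empty, which holds up to two goods. There is also a common *pool* $R$. The *view* $P_x$ is the union of $R$ and the reserves of the proper ancestors of $x$. Ties are broken arbitrarily.

---

**Algorithm 1: Reserve Round Robin (RRR)**

1. Set $R=G$ and $t_k=0$ for every $k$.
2. While $R\neq\emptyset$, perform a *turn*: choose $k$ minimizing $t_k/w_k$, call the root of the tree of $T_k$, and increase $t_k$ by one.
3. Give each good left in a reserve $Y_x$ to a member of $x$ who values it most.

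**Algorithm 2: A call to node $x$**

1. If $x$ is a private leaf, its member *takes* her favourite good in $P_x$, and the call ends.
2. If $|Y_x|=2$, write $Y_x=\{a,b\}$ and proceed as follows.
   - *Inner node.* If one child has been called less often than the other, call it. Otherwise, call a child $x'$ maximizing $|v_{x'}(a)-v_{x'}(b)|$.
   - *Shared leaf with members $p,q$.* Let $\alpha=\alpha_{px}$ and $d=v_p-v_q$. Let $D$ be the number of goods $p$ has taken at $x$, minus $\alpha$ times the total number taken at $x$. If $D<2\alpha-1$, offer $p$ a good $y\in Y_x$ maximizing $d$. Otherwise, offer $q$ a good $y\in Y_x$ minimizing $d$. That agent *takes* her favourite good in $P_x\cup\{y\}$.
3. If now $|Y_x|<2$, move one good maximizing $v_x$ from $P_x$ to $Y_x$.

---

A node with a reserve spends its first two calls filling it. Afterwards it passes each call on, and refills only when one of its reserved goods has been used.

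**Proposition 3.1.** *No view ever gains a good, and each call to $x$ removes exactly one good from $P_x$. RRR ends after $m$ turns and uses $O(nm+m^2\log(2n))$ arithmetic operations.*

*Proof.* A good that enters the reserve of a proper ancestor of $x$ comes from that ancestor's view, which is contained in $P_x$. Hence $P_x$ never gains a good.

The second claim follows by induction from the leaves. It is immediate for private leaves and for the first two calls to any other node. In a later call, step 2 removes exactly one good from $P_x\cup Y_x$. Step 3 removes a good from $P_x$ precisely when the good removed in step 2 came from $Y_x$.

In particular, whenever a good is selected, the pool is still as it was at the start of the turn, so it is nonempty. Each turn removes one good from the pool and makes $O(\log(2n))$ calls of cost $O(m)$. There are $O(n)$ nodes, whose valuations can be computed from the leaves upwards. ∎

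**Theorem 3.2.** *For additive valuations and any number of groups of any sizes, RRR returns an allocation with the following properties.*

1. *It is ex-ante $g$-WEF1.*
2. *Every agent is envy-free towards every $j\in T_{k'}$ up to $4\lceil\log_2w_{k'}\rceil+17$ goods.*
3. *For every agent $i$, there is a set $X$ of at most $13$ goods with $v_i(A_i\cup X)\ge v_i(G)/n$.*

The proof uses two lemmas. Suppose that a node $x$ is called $K$ times, and let $\beta_t=\max_{g\in P_x}v_x(g)$ at the start of call $t$. Then

$$W_x=\beta_1+\dots+\beta_K$$

is what a single agent with valuation $v_x$ would collect if she always received a best good in view. Let $U_x$ be the utility that agents actually obtain within the subtree of $x$. This counts the goods taken at its leaves and the goods handed out from its reserves at the end.

**Lemma 3.3.** *Every node $x$ satisfies $U_x\ge W_x$.*

*Proof.* We use induction from the leaves. Equality holds at a private leaf, so suppose that $x$ has a reserve.

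By Proposition 3.1, $\beta_1\ge\dots\ge\beta_K$, and a good that enters $Y_x$ in call $t$ has value exactly $\beta_t$ under $v_x$. Consequently,

$$v_x(y)\ge\beta_t\quad\text{for every }y\in Y_x\text{ at the end of call }t. \tag{2}$$

The reserve changes only during calls to $x$. A good $y$ left in it at the end yields utility $\hat v(y)$, the largest value that a member of $x$ has for it. Since $\hat v\ge v_x$, the lemma holds when $K\le2$. Assume $K\ge3$.

**Case 1: $x$ is an inner node.** Let $\{a,b\}$ be the reserve at the end of call $2s$. At least one of these goods was already there at the end of call $2s-1$. By (2),

$$v_x(a)+v_x(b)\ge\beta_{2s-1}+\beta_{2s}. \tag{3}$$

Suppose that call $2s+1$ occurs. At its start, the children have been called equally often. Let $x'$ be the child chosen and $x''$ the other child. Since $v_x=(v_{x'}+v_{x''})/2$, the choice of $x'$ gives

$$\begin{aligned}
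&\max\{v_{x'}(a),v_{x'}(b)\}+\min\{v_{x''}(a),v_{x''}(b)\}\\
&\quad=v_x(a)+v_x(b)+\tfrac12\bigl(|v_{x'}(a)-v_{x'}(b)|-|v_{x''}(a)-v_{x''}(b)|\bigr)\\
&\quad\ge\beta_{2s-1}+\beta_{2s}.
\end{aligned} \tag{4}$$

The child $x'$ sees both goods, so its call contributes at least the maximum in (4) to $W_{x'}$. At least one of $a,b$ survives that call. If call $2s+2$ occurs, it goes to $x''$, which sees the survivor. It therefore contributes at least the minimum in (4) to $W_{x''}$. Thus each pair of calls to the children covers the *preceding* pair of terms of $W_x$.

If $K$ is even, these pairs cover $\beta_1,\dots,\beta_{K-2}$. By (3), the final reserve covers the last two terms.

If $K=2s+1$, the complete pairs cover $\beta_1,\dots,\beta_{2s-2}$. A survivor $y\in\{a,b\}$ of the last call yields $\hat v(y)\ge v_{x''}(y)$. By (4), this good and the last call cover $\beta_{2s-1}+\beta_{2s}$. By (2), the other reserved good covers $\beta_K$.

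In both cases, induction gives

$$U_x\ge W_{x'}+W_{x''}+\sum_{y\in Y_x}\hat v(y)\ge W_x .$$

**Case 2: $x$ is a shared leaf.** Put $L=K-2$. For $1\le r\le L$, let $y_r$ be the good offered in call $r+2$ and $z_r$ the other reserved good. Let $D_r$ be the value of $D$ after that call, with $D_0=0$.

An offer to $p$ increases $D$ by $1-\alpha$, and an offer to $q$ decreases it by $\alpha$. By induction on $r$,

$$D_r\in[0,\alpha)\ \text{ after an offer to }p,\qquad D_r\in[\alpha-1,0)\ \text{ after an offer to }q. \tag{5}$$

We have $v_p=v_x+(1-\alpha)d$ and $v_q=v_x-\alpha d$. Hence the agent who receives offer $r$ gains at least $v_x(y_r)+(D_r-D_{r-1})d(y_r)$. Moreover, $z_L$ lies in the final reserve $Y_x$. Since $-D_L\in[-\alpha,1-\alpha]$, we have $\hat v(z_L)\ge v_x(z_L)-D_Ld(z_L)$. Writing $\Phi_r=\sum_{j\le r}(D_j-D_{j-1})d(y_j)$, we obtain

$$U_x\ge\Bigl[\sum_{r=1}^Lv_x(y_r)+v_x(Y_x)\Bigr]+\Bigl[\Phi_L-D_Ld(z_L)\Bigr]. \tag{6}$$

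Consider the first bracket. Before the first offer, the reserve is worth $\beta_1+\beta_2$. After call $r+2$, it consists of $z_r$ and a good worth at least $\beta_{r+2}$. That call therefore changes its value by at least $\beta_{r+2}-v_x(y_r)$. Summing shows that the first bracket is at least $W_x$.

For the second bracket, let $z_0$ be either good in the reserve before the first offer. We prove $\Phi_r\ge D_rd(z_r)$ by induction, the case $r=0$ being trivial. Since $z_{r-1}\in\{y_r,z_r\}$, the offering rule and (5) give:

- if offer $r$ goes to $p$, then $d(y_r)\ge d(z_{r-1})\ge d(z_r)$, $D_r>D_{r-1}$ and $D_r\ge0$;
- if offer $r$ goes to $q$, then $d(y_r)\le d(z_{r-1})\le d(z_r)$, $D_r<D_{r-1}$ and $D_r<0$.

Either way,

$$\Phi_r\ge D_{r-1}d(z_{r-1})+(D_r-D_{r-1})d(y_r)\ge D_rd(z_{r-1})\ge D_rd(z_r).$$

The second bracket in (6) is therefore nonnegative. ∎

The next lemma says that members are served at nearly the same rate and have access to few reserved goods. It is proved in Appendix A.

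**Lemma 3.4.** *Consider a group of size $w$ after $t$ calls to its root, and let $n_i$ be the number of goods that member $i$ has taken. Then*

$$t/w-12\le n_i\le t/w+2.$$

*The reserves of the nodes of which $i$ is a member hold at most $4\lceil\log_2w\rceil+2$ goods in total.*

*Proof of Theorem 3.2.* After every turn, all pairs of groups satisfy

$$\frac{t_{k'}-1}{w_{k'}}\le\frac{t_k}{w_k}. \tag{7}$$

This is trivial if $t_{k'}=0$. Otherwise, it follows from the choice of $T_{k'}$ in its most recent turn.

For a valuation $v$ and $\theta>0$, the *$(v,\theta)$-moment* is the end of the turn in which the last good with $v(g)\ge\theta$ leaves the pool. If there is no such good, it is the start of the algorithm.

**Part 1.** Let $x$ be the root of $T_k$, and evaluate the counters at the $(\bar v_k,\theta)$-moment. Each of the $t_k$ calls to $x$ so far had $\beta_t\ge\theta$. The goods of $B_{k'}$ leave the pool in turns of $T_{k'}$, one per turn, so $\#_\theta(B_{k'};\bar v_k)\le t_{k'}$. By (7),

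$$\frac{(\#_\theta(B_{k'};\bar v_k)-1)^+}{w_{k'}}\le\frac{|\{t:\beta_t\ge\theta\}|}{w_k}.$$

The right side integrates over $\theta$ to $W_x/w_k$, which is at most $U_k/w_k$ by Lemma 3.3. Now apply (1).

**Part 2.** Let $i\in T_k$, $j\in T_{k'}$ and $h'=\lceil\log_2w_{k'}\rceil$. Evaluate the counters at the $(v_i,\theta)$-moment. Whenever $i$ has taken a good so far, the pool contained one worth at least $\theta$ to her. Hence $\#_\theta(A_i;v_i)\ge n_i$.

Goods only move down a tree or to members of the node that holds them. A good that has left the pool and ends up with $j$ is therefore either already hers, or in the reserve of a node of which she is a member. Lemma 3.4 and (7) give

$$\#_\theta(A_j;v_i)\le\frac{t_{k'}}{w_{k'}}+4h'+4\le\frac{t_k}{w_k}+4h'+5\le\#_\theta(A_i;v_i)+4h'+17.$$

Apply (1) again.

**Part 3.** At the same moment,

$$\#_\theta(G;v_i)\le\sum_{k'}t_{k'}\le n\Bigl(\frac{t_k}{w_k}+1\Bigr)\le n\bigl(\#_\theta(A_i;v_i)+13\bigr).$$

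Let $X$ consist of the $13$ goods outside $A_i$ that $i$ values most, or all of them if there are fewer. Then

$$\#_\theta(A_i\cup X;v_i)=\min\{\#_\theta(G;v_i),\ \#_\theta(A_i;v_i)+13\}\ge\#_\theta(G;v_i)/n.$$

Integrating over $\theta$ completes the proof. ∎

### 3.2 Exact $i$-EF1

A good that waits in a reserve can later be envied by an agent who had no access to it. To obtain $i$-EF1, we instead work in rounds and make groups release the goods they do not use. For $k\ne k'$, put

$$\varepsilon_{kk'}=6\sqrt{\frac{\ln(2n)}{\min\{w_k,w_{k'}\}}}.$$

---

**Algorithm 3: Randomized Deferred Matching (RDM)**

Add fewer than $n$ worthless goods so that $n$ divides $m$, and set $R=G$. While $R\neq\emptyset$, perform the following *round*.

1. For every group, set the offered goods $O_k$ and the held goods $S_k$ to $\emptyset$. A good of $R$ is *free* if no group holds it.
2. While some free good has not been offered to every group, let $g$ be the first such good in a fixed order.
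   - Choose $k$ with $g\notin O_k$ at random, with probability proportional to $w_k$. Add $g$ to $O_k$ and $S_k$.
   - If $|S_k|>w_k$, compute a maximum-weight matching of all of $T_k$ into $S_k$, with weights $v_i(g)$. Release the unmatched good from $S_k$.
3. Let $\theta_k=\max_{g\in O_k\setminus S_k}\bar v_k(g)$, or $0$ if this set is empty. Restart the round unless, for all $k\ne k'$ and $\theta>\theta_k$,
$$\frac{\#_\theta(S_{k'};\bar v_k)}{w_{k'}}\le\frac{\#_\theta(S_k;\bar v_k)}{w_k}+\varepsilon_{kk'}. \tag{8}$$
4. Assign each $S_k$ to $T_k$ by a maximum-weight perfect matching, and remove these goods from $R$.

---

After step 2, every group holds exactly $w_k$ goods. Indeed, if some good is free, then every group has released it, so every group is full. If no good is free, the claim follows from $|R|\ge n$.

**Proposition 3.5.** *Each attempt at a round passes test (8) with probability at least $3/4$. Hence RDM runs in expected polynomial time.*

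The proof is in Appendix B.

**Theorem 3.6.** *For additive valuations and any number of groups of any sizes, RDM returns an $i$-EF1 allocation in which each $T_k$ is envy-free towards each other group $T_{k'}$ up to $\lceil\varepsilon_{kk'}w_{k'}\rceil$ goods. For groups of a common size $w$, this is $\lceil6\sqrt{w\ln(2n)}\rceil$ goods.*

The bound improves on one good per member when both groups are large compared with $\log n$.

*Proof.* We first establish two claims about a single round.

**Claim 1.** Once $|O_k|\ge w_k$, some maximum-weight matching of all of $T_k$ into $O_k$ uses exactly $S_k$.

This is clear when $|O_k|=w_k$. Suppose that $M$ is such a matching and a new good $g$ is offered. Choose an optimal matching $M'$ into $O_k\cup\{g\}$ that minimizes $|M\triangle M'|$. Both matchings cover all members, so each component of $M\triangle M'$ is an alternating cycle or an alternating path whose ends are goods.

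A component that avoids $g$ can be switched in $M$. By optimality of $M$, its $M'$-edges weigh no more than its $M$-edges. Switching it in $M'$ would then preserve optimality and shrink the difference, which is impossible. Thus the difference is empty or a single path starting at $g$, and $M'$ uses only goods of $S_k\cup\{g\}$. The matching computed in step 2 is therefore optimal for $O_k\cup\{g\}$.

**Claim 2.** In step 4, group $T_k$ gains at least $\sum_{g\in S_k}\max\{\bar v_k(g),\theta_k\}$.

By Claim 1 and duality for the assignment problem, there are real numbers $u_i$ and prices $\pi_g\ge0$ such that:

- $u_i+\pi_g\ge v_i(g)$ for all $i\in T_k$ and $g\in O_k$;
- $\pi_g=0$ for $g\in O_k\setminus S_k$;
- the group's gain equals $\sum_iu_i+\sum_g\pi_g$.

Let $\bar u$ be the average of the $u_i$. Averaging over members gives $\bar u+\pi_g\ge\bar v_k(g)$ for all $g\in O_k$. If $O_k\setminus S_k$ is nonempty, this also gives $\bar u\ge\theta_k$. Otherwise $\theta_k=0$. In either case, $\bar u+\pi_g\ge\max\{\bar v_k(g),\theta_k\}$. Summing over $g\in S_k$ proves the claim.

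**Individual fairness.** Every good left for later rounds lies in $O_k\setminus S_k$ for every $k$. By Claim 1, no agent prefers such a good to the one she receives. Agent $i$ thus values her good from each round at least as much as the good that $j$ receives in the next round. Removing the first-round good of $j$ eliminates her envy.

**Group fairness.** Let $C(\theta)$ count, over all rounds, the goods $g\in S_k$ with $\max\{\bar v_k(g),\theta_k\}\ge\theta$. By Claim 2, $U_k\ge\int_0^\infty C(\theta)\,d\theta$.

Fix $\theta>0$ such that some good has $\bar v_k(g)\ge\theta$, and consider the last round that starts with such a good in $R$.

- Every earlier round leaves that good free, so $\theta_k\ge\theta$. The round contributes $w_k$ to $C(\theta)$ and at most $w_{k'}$ to $\#_\theta(B_{k'};\bar v_k)$.
- The same holds in the last round if $\theta_k\ge\theta$. Otherwise, (8) applies to it.
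- Later rounds contribute nothing to $\#_\theta(B_{k'};\bar v_k)$.

Hence, for all $\theta>0$,

$$\frac{\#_\theta(B_{k'};\bar v_k)}{w_{k'}}\le\frac{C(\theta)}{w_k}+\varepsilon_{kk'}.$$

The result follows from (1). Deleting the added worthless goods affects neither guarantee. ∎

## 4 Conclusions and Future Work

With additive valuations, a group whose members disagree can still obtain the full picking-sequence guarantee of its average member. Individual envy is then limited to a number of goods logarithmic in the size of the envied agent's group. If individual EF1 is mandatory, envy between groups much larger than $\log n$ can be limited to a vanishing fraction of a good per member.

The main remaining question is whether $i$-EF1 and ex-ante $g$-WEF1 are always compatible. An intermediate step would be to replace the logarithm in Theorem 3.2 by a constant. The logarithm arises only because one agent may end up with all the reserves above her. It would also be interesting to know whether similar guarantees hold for the reassignment-based group valuations of [2, 7].

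## Appendix A. Proof of Lemma 3.4: Service Rates in RRR

The case $w=1$ is immediate, so let $w\ge2$. Write $K_x$ for the number of calls to $x$ so far. An inner node passes on $(K_x-2)^+$ calls and splits them as evenly as possible. Each child thus receives between $(K_x-3)/2$ and $K_x/2$ calls. Induction from the root gives

$$|x|t-3\le K_x\le|x|t. \tag{9}$$

At a private leaf, the member takes $K_x$ goods. At a shared leaf, (5) shows that the number taken by member $i$ differs from $\alpha_{ix}(K_x-2)^+$ by less than one.

Agent $i$ is a member of at most two shared leaves, since each contains an endpoint of $I_i$ in its interior. Also, $\sum_{x\text{ leaf}}\alpha_{ix}=2^h/w<2$. Therefore

$$\frac tw-12\le\sum_{x\text{ leaf}}\alpha_{ix}(2^{-h}t-5)-2\le n_i\le\sum_{x\text{ leaf}}\alpha_{ix}2^{-h}t+2=\frac tw+2.$$

Inner nodes are longer than $I_i$. Hence $i$ is a member of the root and of at most two inner nodes at each depth $1,\dots,h-1$. With her shared leaves, this gives at most $2h+1$ reserves, each holding at most two goods. ∎

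## Appendix B. Proof of Proposition 3.5: Restarts in RDM

Fix $k\ne k'$. Inequality (8) is automatic if $\varepsilon_{kk'}\ge1$, so assume $\delta=\varepsilon_{kk'}/2<1/2$. For $r\le n$, let $Q$ be the $r$ best goods of $R$ under $\bar v_k$, with ties broken in a fixed order.

Call an offer *decisive* if its good lies in $Q$, has not yet been offered to $T_k$ or $T_{k'}$, and now goes to one of them. Given the past and that an offer is decisive, it goes to $T_k$ with probability $w_k/(w_k+w_{k'})$. The recipients of decisive offers therefore form an initial segment of an i.i.d. sequence.

This sequence has the same law as the order of arrivals of two independent Poisson processes $Z,Z'$ with rates $w_k,w_{k'}$. Let $a,b$ be the final numbers of decisive offers to $T_k,T_{k'}$. We can couple so that $(a,b)=(Z(\tau),Z'(\tau))$ for some random $\tau\ge0$.

For a Poisson process $Z$ of rate $w$, apply Doob's inequality to $\exp(\lambda(Z(s)-ws))$ with $\lambda=\pm\delta$. Since $e^\lambda-1-\lambda\le\frac23\lambda^2$ for $|\lambda|\le\frac12$, either sign gives

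$$\Pr\Bigl[\sup_{s\le1}\pm(Z(s)-ws)>w\delta\Bigr]\le e^{-w\delta^2/3}.$$

Thus, except with probability $2(2n)^{-3}$, all $s\le1$ satisfy $Z(s)/w_k\ge s-\delta$ and $Z'(s)/w_{k'}\le s+\delta$. Using $s=\min\{\tau,1\}$, we obtain

$$\min\{b/w_{k'},\,1\}\le a/w_k+2\delta. \tag{10}$$

There are at most $n^3$ triples $(k,k',r)$, so (10) holds for all of them with probability at least $3/4$.

Suppose that it does, and let $\theta>\theta_k$. The set $\{g\in R:\bar v_k(g)\ge\theta\}$ contains no free good at the end of step 2. It therefore has at most $n$ elements, and is either empty or one of the sets $Q$. Group $T_k$ never released any of these goods, so each one that reached $T_k$ before $T_{k'}$ is still in $S_k$. It follows that $|S_k\cap Q|\ge a$ and $|S_{k'}\cap Q|\le\min\{b,w_{k'}\}$. Now (10) implies (8).

Each attempt makes at most $\ell|R|$ offers, and (8) only needs checking at the values of goods. This proves the bound on the expected running time. ∎

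## Appendix C. Additional Settings

Throughout this appendix, $H=\lceil\log_2\max_kw_k\rceil$.

### C.1 Chores

Let the agents have nonnegative additive costs $c_i$, and let $\bar c_k$ be the average cost function of $T_k$.

**Theorem C.1.** *For any number of groups of any sizes, one can compute in polynomial time an allocation of all chores with the following properties.*

1. *After at most one of its chores is removed, the total cost borne by $T_k$ is at most $(w_k/w_{k'})\,\bar c_k(B_{k'})$ for every $k'$.*
2. *After at most $8H+35$ of her chores are removed, the cost of agent $i$ is at most $c_i(A_j)$ for every $j$.*

*Proof.* Run RRR with $v_i=-c_i$ and two changes. First, reverse the sequence of $m$ turns. Second, in each group's last turn, give an arbitrary chore from the pool to an arbitrary member instead of calling the root.

Lemmas 3.3 and 3.4 still apply. Their proofs use neither the signs of the values nor the order of the turns, and the pool still only shrinks. Inequality (7) now holds for the numbers $t_k$ of turns in any *suffix* of the sequence.

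For part 1, remove the chore that $T_k$ receives in its last turn. By Lemma 3.3, its remaining cost is at most the sum of $\min_{g\in R}\bar c_k(g)$ over the calls to its root. Fix $\theta>0$, and consider the suffix of turns that start with all chores in $R$ costing at least $\theta$ under $\bar c_k$. Exactly $(t_k-1)^+$ terms of the sum are at least $\theta$, whereas $\#_\theta(B_{k'};\bar c_k)\ge t_{k'}$. Apply (7) and integrate over $\theta$.

For part 2, let $i\in T_k$ and $j\in T_{k'}$, and define the suffix using $c_i$ instead. By Lemma 3.4, during any $t$ consecutive calls to the root of a group of size $w$, the number of chores that a member takes is within $14$ of $t/w$.

The chores that $i$ takes in calls before the suffix cost her less than $\theta$. Counting her later calls, the final reserves and her group's last turn gives

$$\#_\theta(A_i;c_i)\le t_k/w_k+14+(4H+2)+1.$$

At most $4H+2$ of the chores that $j$ takes during the suffix left the pool before it. Hence

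$$\#_\theta(A_j;c_i)\ge(t_{k'}-1)/w_{k'}-14-(4H+2).$$

By (7), the first count exceeds the second by at most $8H+35$. Apply (1). ∎

### C.2 Nested Subgroups

We return to goods. A *segment* is a nonempty set of consecutively numbered members of one group. Given any hierarchy of subgroups inside the groups, a depth-first numbering makes every subgroup a segment. Although ex-ante WEF1 cannot always hold throughout a hierarchy [10], RRR gives an additive guarantee between all subgroups, including those at different levels.

**Proposition C.2.** *Suppose that every agent values every good in $[0,1]$. For any segments $S\subseteq T_k$ and $S'\subseteq T_{k'}$, the allocation of RRR satisfies*

$$\frac{\sum_{i\in S}v_i(A_i)}{|S|}\ge\frac{\bar v_S\bigl(\bigcup_{j\in S'}A_j\bigr)}{|S'|}-O(H+1)\Bigl(\frac1{|S|}+\frac1{|S'|}\Bigr),$$

*where $\bar v_S$ is the average valuation of $S$.*

*Proof.* For a valuation $v$ that values each good in $[0,1]$, let $F(v)$ be $1/w_{k'}$ times the sum of $\max_{g\in R}v(g)$ at the starts of the turns of $T_{k'}$. The function $F$ is convex. It equals the integral over $\theta\in(0,1]$ of $t_{k'}/w_{k'}$, evaluated at the $(v,\theta)$-moment.

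The interval $\bigcup_{i\in S}I_i$ is a disjoint union of $O(H+1)$ nodes and at most two parts of shared leaves, each part belonging to one agent. Define the mass $\mu$ of a piece as $w_k$ times its length.

By (7) and (9), a node $x$ of mass $\mu$ satisfies $K_x\ge\mu(t_{k'}-1)/w_{k'}-3$ after every turn. Since $P_x\supseteq R$, Lemma 3.3 and integration over $\theta$ give

$$U_x\ge\mu F(v_x)-\mu/w_{k'}-3.$$

At a part of a shared leaf, its agent $i$ has taken at least $\mu t_k/w_k-6$ goods, each at least as valuable to her as any good then in the pool. The same bound thus holds there, with $v_i$ in place of $v_x$ and $6$ in place of $3$. Summing over the pieces and using convexity gives

$$\sum_{i\in S}v_i(A_i)\ge|S|F(\bar v_S)-|S|/w_{k'}-O(H+1).$$

Decompose the interval of $S'$ in the same way. After any turn, a good that has left the pool and ends up with $S'$ is in one of three situations:

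- it has entered the subtree of a node of the decomposition;
- it has been taken at one of the partial leaves;
- it lies in the reserve of a node that has an endpoint of the interval in its interior.

By (5) and (9), there are at most $|S'|t_{k'}/w_{k'}+O(H+1)$ such goods. Integrating over the $(\bar v_S,\theta)$-moments gives

$$\bar v_S\Bigl(\bigcup_{j\in S'}A_j\Bigr)\le|S'|F(\bar v_S)+O(H+1).$$

Combining the two bounds and using $w_{k'}\ge|S'|$ proves the proposition. ∎
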